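# On the maximum likelihood threshold of locally tree-like graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact number of mean-zero Gaussian observations needed for the weighted bridge penalized precision matrix estimator, or the maximum likelihood estimator in a Gaussian graphical model, to exist with probability one. We assume that the graph of unpenalized entries has bounded degree, is sufficiently tree-like, and has a maximum subgraph density $\rho$ that is bounded away from the integers. The number is $\lceil\rho\rceil+1$. As a consequence, for every $c$ outside an explicit discrete set, we prove the conjecture that the maximum likelihood threshold and the generic completion rank of the random graph $G(p,c/p)$ agree with high probability.

**AMS 2000 subject classifications:** Primary 62H12; secondary 52C25, 05C80.

**Keywords and phrases:** Gaussian graphical model, global rigidity, local weak convergence, maximum likelihood threshold, precision matrix.

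## 1. Introduction

Write $\mathbb S^p_+$ for the set of symmetric positive definite $p$ by $p$ matrices. Graphs are simple, and they are finite unless we say otherwise. For a graph $G$ and a set $B$ of its vertices, let $e(B)$ be the number of edges with both ends in $B$. An edge *meets* $B$ if it has at least one end in $B$. The maximum density of $G$ is
$$\rho(G)=\max_{B\ne\emptyset}e(B)/|B|.$$
We call $G$ *$g$-thin* if $e(B)\le|B|$ whenever $|B|\le g$. A graph with no cycle of length at most $g$ is $g$-thin, but short cycles are also allowed if they are far apart. An event holds with high probability if its probability tends to one as $p\to\infty$.

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma_*)$ vectors with $\Sigma_*\in\mathbb S_+^p$, and let $S=n^{-1}\sum_iX_iX_i'$. If the data are centered at their sample mean, $n$ should be replaced by $n-1$ in all that follows. The weighted bridge estimator is
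$$\hat\Omega_{\lambda,q}(M)=\arg\min_{\Omega\in\mathbb S^p_+}\Big\{\mathrm{tr}(\Omega S)-\log\det\Omega+\frac\lambda q\sum_{i,j}m_{ij}|\omega_{ij}|^q\Big\},\tag{1}$$
where $\lambda>0$, $q\in[1,2]$, and $M$ is a fixed symmetric matrix of non-negative weights.

Rothman and Forzani (2014) proved that (1) has a solution for $q>1$ if and only if some $\Sigma\in\mathbb S^p_+$ agrees with $S$ at the entries of weight zero. For $q=1$, their condition is that some $\Sigma\in\mathbb S^p_+$ satisfies $|\sigma_{ij}-s_{ij}|\le\lambda m_{ij}$ for all $i,j$. They converted the first condition into an exact sample size for banded weights, where the unpenalized entries form a chordal graph.

For a general graph $G$, the relevant quantity is the *maximum likelihood threshold* $\mathrm{mlt}(G)$. It is the least $n$ such that, with probability one, some positive definite matrix agrees with $S$ on the diagonal and on the edges of $G$. Equivalently, it is the least $n$ for which the maximum likelihood estimator in the Gaussian graphical model of $G$ exists with probability one. Buhl (1993) placed it between the clique number and the treewidth plus one. These bounds coincide for chordal graphs, but they can be as far apart as two and a constant multiple of $p$ for graphs of bounded degree.

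Uhler (2012) bounded $\mathrm{mlt}(G)$ above by the *generic completion rank* $\mathrm{gcr}(G)$. This is the least $n$ for which the diagonal and edge entries of symmetric matrices of rank $n$ satisfy no polynomial relation. Gross and Sullivant (2018) expressed $\mathrm{gcr}(G)$ through graph rigidity, and their results imply that $\mathrm{gcr}(G)\le2\rho(G)+1$. Bernstein et al. (2024) bounded $\mathrm{mlt}(G)$ below using globally rigid subgraphs. Together with theorems of Mader (1972) and Villányi (2025), this gives a lower bound of order $\rho(G)^{1/2}$. Complete bipartite graphs attain that order, and they show that $\mathrm{mlt}(G)$ and $\mathrm{gcr}(G)$ can differ (Blekherman and Sinn, 2019).

Bernstein et al. (2024) conjectured that the two quantities agree with high probability for the Erdős–Rényi graph $G(p,c/p)$, for every fixed $c>0$; see also Conjecture 7 of Bernstein (2026). They proved this in the range where $\mathrm{gcr}\le4$, and they located the step from three to four using Kasiviswanathan, Moore and Theran (2011). Rigidity of the whole random graph in a fixed dimension requires logarithmic average degree (Lew et al., 2023).

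The work closest to ours is Peled (2026), who studied the rigidity phase transition of random graphs through square-summable motions of randomly placed infinite graphs. We use the same kind of limit, and we claim no priority for the value of $\mathrm{gcr}\{G(p,c/p)\}$. Our contributions are the matching lower bound on $\mathrm{mlt}$ and the validity of both bounds for deterministic graphs, with no assumption of regularity or expansion.

## 2. Properties of the threshold

### 2.1. Solution existence

**Theorem 1.** *For every integer $\Delta\ge1$ and every $\varepsilon>0$ there is a $g$ with the following property. If $G$ is $g$-thin, has maximum degree at most $\Delta$, and $\rho(G)$ is at distance at least $\varepsilon$ from every integer, then*
$$\mathrm{mlt}(G)=\mathrm{gcr}(G)=\lceil\rho(G)\rceil+1.$$

We prove Theorem 1, and the other results of this section, in Appendix A. A set $B$ of variables carries $|B|+e(B)$ parameters and supplies $n|B|$ observed numbers. For the graphs in Theorem 1, the estimator therefore exists with probability one exactly when every non-empty set of variables supplies more numbers than it carries parameters. This can be checked in polynomial time with network flows (Goldberg, 1984).

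Let $G(M)$ be the graph on $\{j:m_{jj}=0\}$ in which $i$ and $j$ are adjacent when $m_{ij}=0$.

**Corollary 1.** *Suppose that $G(M)$ satisfies the conditions of Theorem 1. For every $\lambda>0$ and $q\in[1,2]$, a solution to (1) exists with probability one if and only if $n>\rho\{G(M)\}+1$.*

**Example 1.** Fix an odd $k\ge3$ and let $G$ be a uniformly random $k$-regular graph on an even number $p$ of vertices. Then $\rho(G)=k/2$, and for each fixed $g$ the graph is $g$-thin with high probability (Janson, Łuczak and Ruciński, 2000, Chapter 9). Hence $\mathrm{mlt}(G)=(k+3)/2$ with high probability.

Let $f_d(\mu)$ be the probability that a Poisson variable with mean $\mu$ is at least $d$. For $d\ge2$, let $\mu_d>0$ solve $\mu f_d(\mu)=2d\,f_{d+1}(\mu)$, and set $c_d=\mu_d/f_d(\mu_d)$. These constants increase to infinity, with $c_2\approx3.588$, $c_3\approx5.755$, and $c_4\approx7.843$. They are the orientability thresholds of Cain, Sanders and Wormald (2007) and Fernholz and Ramachandran (2007): with high probability, $\rho\{G(p,c/p)\}\le d$ if $c<c_d$, and $\rho\{G(p,c/p)\}>d$ if $c>c_d$.

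**Corollary 2.** *Let $G=G(p,c/p)$ with $c>0$ fixed. If $d\ge2$ and $c_d<c<c_{d+1}$, then $\mathrm{mlt}(G)=\mathrm{gcr}(G)=d+2$ with high probability. For every $c\notin\{c_3,c_4,\dots\}$, we have $\mathrm{mlt}(G)=\mathrm{gcr}(G)$ with high probability.*

### 2.2. The two bounds

A *placement* of a graph in $\mathbb R^d$ assigns a point $x_v$ to each vertex $v$. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A *flex* is a family of vectors $u_v\in\mathbb R^d$, and a *stress* is a family of edge weights $\theta_{vw}=\theta_{wv}$, satisfying respectively
$$(x_v-x_w)\cdot(u_v-u_w)=0\ \text{ for each edge }vw,\qquad \sum_{w\sim v}\theta_{vw}(x_v-x_w)=0\ \text{ for each vertex }v.$$

A graph is *$d$-independent* if its generic placements have no non-zero stress. A *$d$-circuit* is a graph that is not $d$-independent although all of its proper subgraphs are. A $d$-circuit is connected. At a generic placement its stresses are the multiples of one nowhere-zero stress, so its degrees are at least $d+1$.

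A graph is *globally $d$-rigid* if every placement in $\mathbb R^d$ with the same edge lengths as a generic placement is congruent to that placement.

We use the following known facts.

- **(F1)** $\mathrm{mlt}(G)\le\mathrm{gcr}(G)$, and $\mathrm{gcr}(G)\le d+1$ if and only if $G$ is $d$-independent (Uhler, 2012; Gross and Sullivant, 2018).
- **(F2)** If $G$ has a globally $d$-rigid subgraph with at least $d+2$ vertices, then $\mathrm{mlt}(G)\ge d+2$. If $\mathrm{gcr}(G)\le4$, then $\mathrm{mlt}(G)=\mathrm{gcr}(G)$ (Bernstein et al., 2024).
- **(F3)** $\mathrm{mlt}(G)-1$ is the least $d$ for which no generic placement in $\mathbb R^d$ has a non-zero stress whose form $z\mapsto\sum_{vw}\theta_{vw}(z_v-z_w)^2$ is positive semidefinite (Bernstein et al., 2024).
- **(F4)** If a placement $y$ in $\mathbb R^d$ has the same edge lengths as a generic placement $x$ in $\mathbb R^d$, then every stress of $x$ is a stress of $y$ (Connelly, 2005).

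Theorem 1 follows from (F1), (F2), and the next two results.

**Theorem 2.** *For $d\ge2$ and $\varepsilon>0$ there is a $g$ such that every $g$-thin graph with $\rho(G)\le d-\varepsilon$ is $d$-independent.*

**Theorem 3.** *For $d\ge2$, $\Delta\ge1$, and $\varepsilon>0$ there is a $g$ such that every $g$-thin graph with maximum degree at most $\Delta$ and $\rho(G)\ge d+\varepsilon$ has a globally $d$-rigid subgraph with at least $d+2$ vertices.*

A local limit determines dimensions only up to an error $o(p)$, whereas one stress can destroy independence and one flex can destroy global rigidity. The proofs remove this error in different ways. For Theorem 2, we show that a single nowhere-zero stress rules out every square-summable flex of the limiting tree. For Theorem 3, we apply the limit only to the part of a critical subgraph that is not already globally rigid, so that the error is small relative to that part.

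### 2.3. The effect of integer densities

When $\rho(G)$ is within $1/2$ of an integer $d$, the two bounds still give $d+1\le\mathrm{mlt}(G)\le\mathrm{gcr}(G)\le d+2$ for sufficiently thin graphs of bounded degree. The restriction on $\rho(G)$ in Theorem 1 cannot be dropped.

**Proposition 1.** *For every $g$ there is a graph with maximum degree at most $35$ and no cycle of length at most $g$ for which $\mathrm{mlt}(G)<\mathrm{gcr}(G)$.*

## 3. Discussion

Our proofs use compactness and give no explicit value of $g$. The sufficient sample size from Theorem 2 needs no bound on the degrees, and we do not know whether Theorem 3 needs one. We have not settled the conjecture of Bernstein et al. (2024) at the critical values $c_3,c_4,\dots$, nor their stronger conjecture that identifies the globally rigid subgraph. Finally, our results concern existence with probability one. With fewer observations the estimator fails to exist with positive probability, but that probability may be small.

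## Appendix A: Proofs

Throughout the lemmas, $d\ge2$ is fixed.

**Lemma 1.** *Let $h,t$ be positive integers and $g\ge2h+2t$. A connected $g$-thin graph with $N$ vertices and more than $N$ edges has at most $N/t$ cycles of length at most $h$.*

*Proof.* Two such cycles within distance $2t$, together with a shortest path between them, form a subgraph with at most $g$ vertices and more edges than vertices. So the $t$-neighborhoods of these cycles are disjoint. The graph is connected and $N>g$, so each neighborhood has at least $t$ vertices. □

Given a generic placement $x$ of a vertex set $V$ and a subspace $K\subset\mathbb R^V$, a *cluster* of $K$ is a maximal set $C$ of at least $d+2$ vertices on which every $z\in K$ has the form $z_v=a\cdot x_v+b$. Part (i) of the next lemma is the infinitesimal form of (F4), and part (ii) is a version of a count of Whiteley (1989).

**Lemma 2.** *Let $x$ be generic.*

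*(i) If $\theta$ is a stress and $u$ is a flex, then $\sum_{w\sim v}\theta_{vw}(u_v-u_w)=0$ for every $v$.*

*(ii) For every non-empty family $\mathcal C$ of clusters of $K$,*
$$\sum_{C\in\mathcal C}(|C|-d-1)\le\Big|\bigcup_{C\in\mathcal C}C\Big|-d-1.$$

*Proof.* A homogeneous linear system whose coefficients are polynomials in $x$ over $\mathbb Q$ has constant rank near a generic $x$. Each of its solutions therefore extends smoothly to nearby placements.

(i) Extend $\theta$ to a stress $\theta(t)$ of $x(t)=x+t\xi$. Then $\sum_{vw}\theta_{vw}(t)\{x_v(t)-x_w(t)\}\cdot(u_v-u_w)=0$. Differentiating at zero, and using that $u$ is a flex of $x$, gives $\sum_{vw}\theta_{vw}(\xi_v-\xi_w)\cdot(u_v-u_w)=0$. This holds for every $\xi$, which proves (i).

(ii) An affine dependence on $C$ is a vector $\beta$ supported on $C$ with $\sum_v\beta(v)=0$ and $\sum_v\beta(v)x_v=0$. These vectors form a space of dimension $|C|-d-1$. It suffices to show that the sum of these spaces over the clusters is direct.

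Suppose not, and choose a non-trivial relation $\sum_C\beta_C=0$ with as few non-zero terms as possible. Move one point $x_v$ with velocity $\xi\in\mathbb R^d$ and extend the relation smoothly. The derivatives satisfy
$$\sum_C\dot\beta_C=0,\qquad\sum_w\dot\beta_C(w)=0,\qquad\sum_w\dot\beta_C(w)x_w=-\beta_C(v)\xi.$$
Take $z\in K$ and write $z_w=a_C\cdot x_w+b_C$ on $C$. Pairing the first equation with $z$ gives $\sum_C(a_C\cdot\xi)\beta_C(v)=0$. Since $v$ was arbitrary, $\sum_C(a_C\cdot\xi)\beta_C=0$ is another relation. By minimality, and since $\xi$ was arbitrary, $a_C$ is the same for all $C$ with $\beta_C\ne0$.

Two of these clusters share a vertex, because the $\beta_C$ sum to zero. Every $z\in K$ is then affine on their union, which contradicts their maximality. □

### Limits of networks

A *network* is a possibly infinite graph with edge set $E$ and degrees at most $\Delta$, together with a set $R$ of *free* vertices and a placement in $[-3,3]^d$. Define $D:\ell^2(R;\mathbb R^d)\to\ell^2(E)$ by
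$$(Du)_{vw}=(x_v-x_w)\cdot(u_v-u_w),\qquad\text{where }u_v=0\text{ for }v\notin R.$$
Then $\|D\|^2\le\Lambda=72d\Delta$. The flexes of the network are the elements of $\ker D$, and its stresses are the elements of $\ker D^*$. Thus a stress of a network is in equilibrium at the free vertices only.

Let $P$ and $Q$ be the orthogonal projections onto the flexes and the stresses. Write $P_{vv}$ for the $d$ by $d$ block of $P$ at $v$, with $P_{vv}=0$ for $v\notin R$.

Call a sequence of finite non-empty random networks $\Gamma_k$ *admissible* if the following hold.

- The graphs and free sets are deterministic, and the length of a shortest cycle tends to infinity.
- The points are $x_v=y_{\pi_k(v)}$, where the $y_i$ are independent and uniform on $[-3,3]^d$.
- The deterministic labeling $\pi_k$ is injective on every ball of radius $r_k$, where $r_k\to\infty$.

Give $\Gamma_k$ a uniform root $o$, independent of the points. Along a subsequence, the law of each ball around $o$, with its free set, converges. The limit is a random rooted tree $T$ with a free set, and we give its vertices independent uniform points. Almost surely, at each vertex $v$, any $d$ or fewer of the vectors $x_v-x_w$, $w\sim v$, are linearly independent. We refer to this as general position.

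The network $T$ satisfies the mass transport principle (Benjamini and Schramm, 2001; Aldous and Lyons, 2007):
$$\mathrm E\sum_vF(o,v)=\mathrm E\sum_vF(v,o)$$
for every non-negative measurable $F$ that depends on the network and two vertices and is invariant under isomorphisms. In particular, a property that holds almost surely at the root holds almost surely at every vertex.

For $t_k\to\infty$ slowly enough, we can couple $\Gamma_k$ and $T$ so that, with probability tending to one, their balls of radius $t_k$ coincide, including the free sets and the points. The next lemma adapts the determinant argument of Lück (1994). Bordenave, Lelarge and Salez (2011) used local limits to compute the ranks of sparse adjacency matrices.

**Lemma 3.** *Under this coupling, the entries of $P$ and $Q$ indexed by a ball of fixed radius around $o$ differ between $\Gamma_k$ and $T$ by amounts that tend to zero in probability.*

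*Proof.* If $y$ is uniform on $[-3,3]$ and $a\in\mathbb C$, then $\mathrm E\log|y-a|\ge\log3-1>0$. Factoring in one variable at a time shows that $\mathrm E\log|f|\ge0$ for every non-zero integer polynomial $f$ in independent copies of $y$.

Let $\Gamma_k$ have $N$ vertices. The rank $r\le dN$ of its matrix $D$ is almost surely constant. The product of the non-zero eigenvalues $\nu_1,\dots,\nu_r$ of $D^*D$ is the sum of the squared $r$ by $r$ minors of $D$, and one of these minors is a non-zero integer polynomial. Hence
$$\mathrm E\sum_{i=1}^r\log(\Lambda/\nu_i)\le dN\log\Lambda.$$

Put $P_j=(I-D^*D/\Lambda)^j$ and $Q_j=(I-DD^*/\Lambda)^j$. The numbers $\kappa_j=\sup_{0<s<1}(1-s)^j/\log(1/s)$ tend to zero. In $\Gamma_k$, both $P_j-P$ and $Q_j-Q$ are positive semidefinite, and their expected traces are at most $\kappa_jdN\log\Lambda$. The root is uniform and the degrees are bounded. So the entries of these differences in a fixed ball around $o$ tend to zero in mean as $j\to\infty$, uniformly in $k$.

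In $T$, the spectral theorem gives $P_j\to P$ and $Q_j\to Q$ strongly. For fixed $j$, the entries of $P_j$ and $Q_j$ near $o$ depend on a bounded ball. They therefore agree in $\Gamma_k$ and $T$ with probability tending to one. □

**Lemma 4.** *For $\Delta\ge1$ and $\eta>0$ there is an $h$ with the following property. Let $R$ be a set of vertices of a $d$-circuit, each having degree at most $\Delta$ and lying on no cycle of length at most $h$. At a generic placement, the flexes that vanish outside $R$ form a space of dimension at most $\eta|R|$.*

*Proof.* Suppose that there are counterexamples with $h\to\infty$. Place each circuit at independent uniform points, which are generic almost surely. Keep the edges that meet $R$. Replace each vertex outside $R$ by one copy for each of its remaining edges, all at the same point. With free set $R$, this gives an admissible sequence of networks, each having at most $(\Delta+1)|R|$ vertices.

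By Lemma 3, the limit $T$ has $\mathrm E\,\mathrm{tr}P_{oo}\ge\eta/(\Delta+1)$. We obtain a contradiction by showing that almost surely $T$ has no non-zero flex.

*A relation at each free vertex.* By Lemma 2(i), each free vertex $v$ of a finite network in the sequence has a unit vector $(\zeta_w)_{w\sim v}$ such that
$$\sum_w\zeta_w(x_v-x_w)=0,\qquad\sum_w\zeta_w(u_v-u_w)=0\ \text{ for every flex }u.\tag{2}$$
Let $L_\zeta$ be the map $u\mapsto\sum_w\zeta_w(u_v-u_w)$. Then (2) says that
$$\min_{\|\zeta\|=1}\Big\{\Big\|\sum_w\zeta_w(x_v-x_w)\Big\|^2+\mathrm{tr}(L_\zeta PL_\zeta^*)\Big\}=0.$$
This minimum is continuous in the points and the entries of $P$ within distance one of $v$. By Lemma 3, such a $\zeta$ exists almost surely at the root of $T$ if the root is free. Hence one exists at every free vertex of $T$.

*The possible velocities.* Let $U_v=\{u_v:u\text{ is a flex of }T\}$. Fix a free vertex $v$. For a neighbor $w$, let $T_w$ be the component of $T-vw$ that contains $w$, and let $U'_w=\{u_w:u\text{ is a flex of }T_w\}$. Call $w$ *loose* if $U'_w\ne0$.

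The space $U_w'$ does not depend on $x_v$. So if $w$ is loose, then almost surely $U'_w$ is not orthogonal to $x_v-x_w$. It follows that
$$U_v=\{\xi:\xi\cdot(x_v-x_w)=0\text{ for every neighbor }w\text{ that is not loose}\}.\tag{3}$$
Indeed, a flex of $T$ vanishes at the neighbors that are not loose, which gives one inclusion. Conversely, any $\xi$ in the right side extends to a flex of $T$: use a suitable flex on each $T_w$ with $w$ loose, and zero on the others.

Suppose that $U_v\ne0$. By (3) and general position, at most $d-1$ neighbors are not loose. The vector $\zeta$ in (2) has at least $d+1$ non-zero entries. So there are at least two loose neighbors $w$ with $\zeta_w\ne0$.

For such a $w$, no non-zero vector of $U'_w$ is orthogonal to $x_v-x_w$. Otherwise the corresponding flex of $T_w$, extended by zero, would be a flex of $T$ that violates (2). Thus $U'_w$ is a line. By (3) and general position, $U_v$ is not orthogonal to $x_v-x_w$, so $U_w\ne0$. Since $U_w\subset U'_w$, we have $U_w=U'_w$.

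*Mass transport.* Let $J$ be the graph on $\{v:\dim U_v=1\}$ whose edges are the edges $vw$ of $T$ for which neither $U_v$ nor $U_w$ is orthogonal to $x_v-x_w$. We have shown that $J$ is non-empty if $T$ has a non-zero flex, and that all degrees in $J$ are at least two. Since $J$ is a forest, its components are infinite.

Along an edge $vw$ of $J$, each of $u_v$ and $u_w$ determines the other. So the restrictions of flexes to a component are the multiples of a single nowhere-zero, square-summable family $u$. Normalize it so that $\sum_w\|u_w\|^2=1$ on the component, and let each vertex of the component send mass $\|u_w\|^2$ to each vertex $w$ of the component. Every vertex of $J$ sends mass one and receives infinite mass. By the mass transport principle, $J$ is almost surely empty. □

For a vertex $v$ of a network, let $Z_v$ be the space of weights on the edges at $v$, subject to $\sum_w\zeta_w(x_v-x_w)=0$ if $v$ is free and to no condition otherwise. A space of stresses is *full at $v$* if its restriction to the edges at $v$ is all of $Z_v$.

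**Lemma 5.** *For $\Delta\ge1$ and $\varepsilon,\eta>0$ there are $h$ and $\delta>0$ with the following property. Let $\Gamma$ be a graph with $N\ge1$ vertices, degrees between $1$ and $\Delta$, and no cycle of length at most $h$. Let $R$ be a set of free vertices such that every $B\subset R$ is met by at least $(d+\varepsilon)|B|$ edges. Then there is a generic placement at which every subspace of codimension at most $\delta N$ in the space of network stresses is full at all but at most $\eta N$ vertices.*

*Proof.* Suppose that there are counterexamples $\Gamma_k$ with $h_k\to\infty$ and $\delta_k\to0$. Give them independent uniform points and pass to the limit $T$.

Call an edge of $T$ *stressed* if some stress is non-zero on it. Let $E_0$ be the set of stressed edges, let $R_0$ be the set of free vertices incident with $E_0$, and let $R_1=R\setminus R_0$. Put $\tau(v)=\sum_{e\ni v}Q_{ee}$, so that $R_1=\{v\in R:\tau(v)=0\}$. Let $\gamma$ be half the expected number of unstressed edges at $o$. We first show that $\gamma=0$.

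*A lower bound on $\gamma$.* In $\Gamma_k$, apply the hypothesis to $B=\{v\in R:\tau(v)<s\}$. Averaging over the root and the points gives
$$\tfrac12\mathrm E\,|\{e\ni o:e\text{ meets }B\}|\ge(d+\varepsilon)\Pr(o\in B).$$
By Lemma 3, this passes to $T$ whenever $s>0$ is not an atom of the limiting law of $\tau(o)$. Let $s\downarrow0$ through such values. Every edge that meets $R_1$ is unstressed, so
$$\gamma\ge(d+\varepsilon)\Pr(o\in R_1).\tag{4}$$

*An upper bound on $\gamma$.* For $j\ge1$, mass transport between the two ends of an edge gives
$$\mathrm E\,\mathrm{tr}\{(D^*D)^j\}_{oo}=\tfrac12\mathrm E\sum_{e\ni o}\{(DD^*)^j\}_{ee}.$$
Expanding the operators $P_j$ and $Q_j$ from Lemma 3 and letting $j\to\infty$, we obtain
$$\tfrac12\mathrm E\,\tau(o)-\mathrm E\,\mathrm{tr}P_{oo}=\tfrac12\mathrm E\deg(o)-d\Pr(o\in R).\tag{5}$$
The same identity holds for the subnetwork with edge set $E_0$ and free set $R_0$, because these sets are defined invariantly. This subnetwork has the same stresses as $T$. We claim that it has no non-zero flex.

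For a stressed edge $vw$, take a stress with weight one on $vw$. Keep its weights on $vw$ and on the component of $T-vw$ that contains $w$, and set the other weights to zero. The result $\theta^{v,w}$ is square-summable, is supported on $E_0$, and is in equilibrium at every free vertex other than $v$. If $v\in R_0$ and $u$ is a flex of the subnetwork, then
$$0=\langle Du,\theta^{v,w}\rangle=u_v\cdot(x_v-x_w).$$
By general position, $v$ has at least $d+1$ stressed edges, so $u_v=0$. This proves the claim.

Subtracting the two versions of (5) gives
$$\gamma=d\Pr(o\in R_1)-\mathrm E\,\mathrm{tr}P_{oo}\le d\Pr(o\in R_1).$$
Together with (4), this shows that $\gamma=0$. So almost surely every edge of $T$ is stressed.

*Return to the finite networks.* Regard $Z_v$ as a subspace of $\ell^2(E)$. It is non-zero, since free vertices have degree at least $d+1$. Let $\phi(v)$ be the minimum of $\langle\zeta,Q\zeta\rangle$ over unit vectors $\zeta\in Z_v$. In $T$, each $\zeta\in Z_o$ is the restriction of the stress $\sum_w\zeta_w\theta^{o,w}$. Hence $\phi(o)>0$ almost surely.

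In $\Gamma_k$, at almost every placement, some subspace of codimension at most $\delta_kN$ fails to be full at more than $\eta N$ vertices. Let $Q'$ be the projection onto it. At each such vertex $v$ there is a unit vector $\zeta\in Z_v$ with $Q'\zeta=0$, and so
$$\phi(v)\le\langle\zeta,(Q-Q')\zeta\rangle\le\sum_{e\ni v}(Q-Q')_{ee}.$$
The right side sums over all vertices to at most $2\delta_kN$. Therefore $\Pr\{\phi(o)\le4\delta_k/\eta\}\ge\eta/2$ in $\Gamma_k$. By Lemma 3, this contradicts the positivity of $\phi(o)$ in $T$. □

### From approximate to exact rigidity

In the next proof, the choice of a critical subgraph follows Mader (1972). The passage from affine behavior on neighborhoods to rigidity has a precedent in Gortler et al. (2013).

**Lemma 6.** *For $\Delta\ge1$ and $\varepsilon\in(0,1]$ there is an $h$ with the following property. Every graph with maximum degree at most $\Delta$, no cycle of length at most $h$, and $\rho\ge d+\varepsilon$ has a globally $d$-rigid subgraph with at least $d+2$ vertices.*

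*Proof.* Let $\eta=1/(4d+2\Delta)$, and take $h_0$ and $\delta$ from Lemma 5 for $\Delta$, $\varepsilon/2$, and $\eta$. Set
$$A=\max\{d^2/\delta,\ 2(2d+\Delta+1)(d+1)\},\qquad L=(d+1)^2+\Delta A,$$
and choose $h\ge\max\{h_0,\ 2L/\varepsilon,\ d(d+1)\}$.

*Step 1: a critical subgraph.* Choose a minimal vertex set $V$ that contains a cycle and satisfies $e(V)\ge(d+\varepsilon)|V|-L$. Let $H$ be the graph induced on $V$, and let $N=|V|$. We will show that $H$ is globally $d$-rigid. By minimality,
$$e(C)<(d+\varepsilon)|C|-L\quad\text{for every }C\subsetneq V\text{ that contains a cycle.}\tag{6}$$

Every non-empty $B\subset V$ is met by at least $(d+\varepsilon/2)|B|$ edges of $H$. If $V\setminus B$ contains a cycle, this follows from (6). Otherwise $e(V\setminus B)\le N-|B|$, and the claim follows because $N>h$ gives $e(V)\ge(d+\varepsilon/2)N$. In particular, all degrees in $H$ are at least $d+1$, and $N\ge d+2$.

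*Step 2: bodies.* Let $\hat H\supset H$ join each pair $v,w$ for which $\|y_v-y_w\|=\|x_v-x_w\|$ whenever $x$ is generic and $y$ has the same edge lengths as $x$ on $H$. We must show that $\hat H$ is complete. For a generic $x$, define
$$K=\Big\{z\in\mathbb R^V:\sum_w\theta_{vw}(z_v-z_w)=0\text{ for all }v\text{ and all stresses }\theta\text{ of }\hat H\Big\}.$$
This space contains the affine functions of $x$. Its clusters are determined by linear algebra over the field $\mathbb Q(x)$, so they are the same for all generic $x$.

Call a cluster a *body* if it contains a cycle of $H$. Every body $C$ is a clique of $\hat H$. To see this, let $y$ have the same edge lengths as a generic $x$ on $H$, and hence on $\hat H$. By (F4), the coordinates of $y$ lie in $K$, so $y_v=Fx_v+b$ on $C$ for some matrix $F$ and vector $b$. A cycle in $C$ contains $d(d+1)/2$ disjoint edges. The quadratic form $F'F-I$ vanishes on their edge vectors, which have algebraically independent coordinates. So $F'F=I$.

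Let $C_1,\dots,C_m$ be the bodies, let $m'=\max(m-1,0)$, and let $R$ be the set of vertices in no body. Applying Lemma 2(ii) to the bodies, and then to all clusters, gives
$$\sum_{i=1}^m|C_i|\le N-|R|+(d+1)m',\tag{7}$$
$$\sum_{C\text{ a cluster, not a body}}(|C|-d-1)\le|R|+(d+1)m'.\tag{8}$$
By (7), at most $(d+1)m'$ vertices lie in more than one body.

Let $\Gamma$ consist of the edges of $H$ that lie inside no body, and let $W$ be the set of their ends. Every edge that meets $R$ belongs to $\Gamma$, so $R\subset W$. In Steps 3 and 4 we prove that
$$|W|\le Am'.\tag{9}$$
We may assume that $W\ne\emptyset$ and $d^2m'\le\delta|W|$, since otherwise (9) is immediate.

*Step 3: extending stresses.* By Step 1, Lemma 5 applies to $\Gamma$ with free set $R$. Extend the placement it provides to a generic placement $x$ of $V$. Let $\mathcal S$ be the space of network stresses that extend to stresses of $\hat H$ by adding weights only on pairs inside bodies.

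The space $\mathcal S$ has codimension at most $d^2m'$. This is clear if $m=0$. Otherwise, assign each vertex outside $R$ to one body containing it. A network stress $\theta$ leaves the force $\sum_w\theta_{vw}(x_v-x_w)$ at each such vertex $v$.

The flexes of a body, which is a clique, are the infinitesimal rigid motions. So the forces assigned to it can be cancelled by weights inside it exactly when they are orthogonal to those motions. This imposes $d(d+1)/2\le d^2$ linear conditions. All the forces together are orthogonal to the rigid motions, because they come from edge weights. The conditions for one body are therefore implied by those for the others.

By Lemma 5, $\mathcal S$ is full at all but at most $\eta|W|$ vertices of $W$.

*Step 4: the vertices at which $\mathcal S$ is full.* Suppose that $\mathcal S$ is full at a vertex $v\in W$ that lies in exactly one body $C$. Take an edge $vw$ of $\Gamma$ and an element of $\mathcal S$ with weight one on $vw$ and zero on the other edges of $\Gamma$ at $v$. Its extension $\theta$ gives
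$$z_v-z_w+\sum_{v'\in C\setminus\{v\}}\theta_{vv'}(z_v-z_{v'})=0\qquad\text{for all }z\in K.$$
Subtract from $z$ the affine function that agrees with it on $C$. The difference lies in $K$, and the display shows that it vanishes at $w$. By maximality $w\in C$, which contradicts $vw\in\Gamma$.

Let $W^*$ be the set of vertices of $R$ at which $\mathcal S$ is full. We have shown that
$$b:=|W\setminus W^*|\le\eta|W|+(d+1)m'.\tag{10}$$

For $v\in W^*$ and $z\in K$, we have $\sum_w\zeta_w(z_v-z_w)=0$ for all $\zeta\in Z_v$. So $z$ is affine on the set consisting of $v$ and its neighbors in $H$. This set lies in a cluster, to which we assign $v$. The cluster is not a body, because $v\in R$.

Suppose that a non-empty set $B\subset W^*$ is assigned to the cluster $C$. Since $C$ induces a forest, $\sum_{v\in B}\deg(v)-e(B)\le|C|-1$ and $e(B)\le|B|-1$. Hence
$$|C|-d-1\ge\sum_{v\in B}\{\deg(v)-d\}+(d-1)(|B|-1)\ge\sum_{v\in B}\{\deg(v)-d\}.$$
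By (8),
$$\sum_{v\in W^*}\{\deg(v)-d\}\le|W|+(d+1)m'.$$

On the other hand, $\Gamma$ has at least $d|R|\ge d(|W|-b)$ edges, and vertices of $R$ have the same degree in $\Gamma$ as in $H$. So
$$\sum_{v\in W^*}\{\deg(v)-d\}\ge2d(|W|-b)-\Delta b-d|W|=d|W|-(2d+\Delta)b.$$
Since $d\ge2$, the two bounds give $|W|\le(2d+\Delta)b+(d+1)m'$. Now (10) and the choice of $\eta$ give (9).

*Step 5: there is only one body.* Suppose that $m\ge2$. Then every body is a proper subset of $V$, and (6), (7), and (9) give
$$(d+\varepsilon)N-L\le e(V)\le\sum_ie(C_i)+\Delta|W|<(d+\varepsilon)N+\{(d+1)^2+\Delta A\}m'-Lm.$$
By the choice of $L$, the right side equals $(d+\varepsilon)N-L$, which is a contradiction.

Thus $m'=0$, and (9) gives $W=\emptyset$. Then $R=\emptyset$, so $V$ is a body and $\hat H$ is complete. □

### Proofs of the main results

*Proof of Theorem 2.* Choose an integer $\Delta\ge8d^2/\varepsilon$, and take $h$ from Lemma 4 with $\eta=\varepsilon/4$. Choose an integer $t\ge4dh/\varepsilon$, and let $g=2h+2t$.

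If $G$ is not $d$-independent, it contains a $d$-circuit, say with $N$ vertices. This circuit has more than $N$ and at most $(d-\varepsilon)N$ edges. At most $2dN/\Delta$ of its vertices have degree greater than $\Delta$ in the circuit. By Lemma 1, at most $hN/t$ of them lie on its cycles of length at most $h$. Let $R$ consist of the remaining vertices, so that $N-|R|\le\varepsilon N/(2d)$.

By Lemma 4, the flexes of the circuit form a space of dimension at most
$$\varepsilon N/4+d(N-|R|)\le3\varepsilon N/4.$$
But this space is defined by at most $(d-\varepsilon)N$ equations in $dN$ unknowns, so its dimension is at least $\varepsilon N$. This is a contradiction. □

*Proof of Theorem 3.* We may assume that $\varepsilon\le1$. Take $h$ from Lemma 6 for $\Delta$ and $\varepsilon/2$, choose an integer $t\ge2/\varepsilon$, and let $g=2h+2t$. The graph $G$ has a connected subgraph with $N$ vertices and at least $(d+\varepsilon)N$ edges. Delete one edge from each of its cycles of length at most $h$. By Lemma 1, at least $(d+\varepsilon/2)N$ edges remain, so Lemma 6 applies. □

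*Proof of Theorem 1.* Let $d=\lfloor\rho(G)\rfloor$, so that $d+\varepsilon\le\rho(G)\le d+1-\varepsilon$. Since $d\le\Delta/2$, one $g$ serves for all of the following applications of Theorems 2 and 3.

If $d\ge1$, Theorem 2 shows that $G$ is $(d+1)$-independent. If $d=0$, then $G$ is a forest, and forests are $1$-independent. By (F1), $\mathrm{mlt}(G)\le\mathrm{gcr}(G)\le d+2$.

If $d\ge2$, Theorem 3 and (F2) give $\mathrm{mlt}(G)\ge d+2$. If $d=1$, then $G$ contains a cycle, which is globally $1$-rigid, and (F2) applies again. If $d=0$, then $G$ has an edge, so $\mathrm{mlt}(G)\ge2$. □

*Proof of Corollary 1.* The two conditions of Rothman and Forzani (2014) stated in Section 1 are equivalent. The second clearly implies the first. If $\Sigma$ satisfies the first, then $(1-\alpha)S+\alpha\Sigma$ satisfies the second for all small $\alpha>0$.

The first condition holds if and only if some positive definite matrix indexed by the vertices of $G(M)$ agrees with $S$ on the diagonal and the edges of $G(M)$. Necessity follows by taking a principal submatrix. For sufficiency, fill the remaining off-diagonal entries from $S$, and take the remaining diagonal entries, which are unconstrained, large enough.

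Thus (1) has a solution with probability one if and only if $n\ge\mathrm{mlt}\{G(M)\}$. Theorem 1 completes the proof. □

*Proof of Corollary 2.* We use three standard properties of $G=G(p,c/p)$, each of which holds with high probability (Janson, Łuczak and Ruciński, 2000).

- For each fixed $g$, the graph is $g$-thin.
- For some $\alpha=\alpha(c)>0$, every non-empty $B$ with $e(B)\ge3|B|/2$ has $|B|\ge\alpha p$.
- For each fixed $\beta>0$ there is a constant $\Delta$ such that at most $\beta p$ edges meet the vertices of degree greater than $\Delta$.

Let $c'>c$. We can obtain $G(p,c'/p)$ from $G$ by adding each missing edge independently with probability at least $(c'-c)/p$. If $\rho(G)\ge3/2$, a densest set $B$ has at least $\alpha p$ vertices. With high probability it gains at least $(c'-c)|B|^2/(4p)$ edges, so the maximum density increases by at least $(c'-c)\alpha/4$.

Now let $c_d<c<c_{d+1}$. Apply this comparison to $c$ and a point of $(c_d,c)$, and also to $c$ and a point of $(c,c_{d+1})$. The orientability thresholds then give an $\varepsilon>0$ such that
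$$d+2\varepsilon\le\rho(G)\le d+1-\varepsilon$$
with high probability. Theorem 2 and (F1) give $\mathrm{gcr}(G)\le d+2$.

Take $\Delta$ for $\beta=\varepsilon\alpha$, and delete the edges that meet the vertices of degree greater than $\Delta$. The remaining graph has $\rho\ge d+\varepsilon$. Theorem 3 and (F2) give $\mathrm{mlt}(G)\ge d+2$, which with (F1) proves the first statement.

For the second statement, only $c\le c_2$ remains. Adding edges cannot decrease $\mathrm{gcr}$, so the first statement gives $\mathrm{gcr}(G)\le4$ with high probability. Then (F2) applies. □

*Proof of Proposition 1.* There is a $7$-regular graph with no cycle of length at most $g$ (Erdős and Sachs, 1963). It has more than three edges per vertex, so it contains a $3$-circuit $H$. Fix an edge $ab$ of $H$. Form $G$ by replacing each edge of $K_{5,5}$ with a copy of $H-ab$, attached at $a$ and $b$. Then $G$ has maximum degree at most $35$ and no cycle of length at most $g$.

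Let $\theta$ be a stress of $G$ at a generic placement in $\mathbb R^3$. Its restriction to one copy leaves forces only at $a$ and $b$. These forces are orthogonal to the rigid motions, so they equal $\pm\bar\theta_{ab}(x_a-x_b)$ for some number $\bar\theta_{ab}$. The restriction, together with weight $-\bar\theta_{ab}$ on $ab$, is a stress of $H$. The numbers $\bar\theta_{ab}$ form a stress of $K_{5,5}$. Since $H$ is a circuit, $\theta\mapsto\bar\theta$ is a bijection between the stresses of $G$ and those of $K_{5,5}$.

Any function $z$ on the vertices of $K_{5,5}$ extends to $G$ so that it is affine in $x$ on each copy. The form of a stress of $H$ vanishes on affine functions. Hence the form of $\theta$ at the extension equals the form of $\bar\theta$ at $z$. If the first form is positive semidefinite, then so is the second.

Blekherman and Sinn (2019) showed that $\mathrm{mlt}(K_{5,5})=4$ and $\mathrm{gcr}(K_{5,5})=5$. By (F3) and (F1), we conclude that $\mathrm{mlt}(G)\le4$ and $\mathrm{gcr}(G)\ge5$. □
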